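# How much of a density can be recovered additively from its level sets?

Claude

*Autonomous unpublished manuscript*

**Abstract** Delicado and Vieu select the level sets that depict a sample of bivariate densities by regressing each density additively on its level sets. We determine the worst-case error of this model when the number of levels, their probability contents and the square integrable components are all unrestricted. Over square integrable random densities without plateaus, the supremum of the ratio of the best additive mean squared error to the mean squared $L^2$ norm is exactly $1/2$. The explained fraction of the variance can be arbitrarily small, for the density itself and for any strictly monotone $C^2$ transform of it. Both lower bounds use smooth densities with many modes. A positive error also remains for some nearly Gaussian log-concave densities that are determined by two of their level sets. In contrast, interactions between consecutive levels recover every bounded density without plateaus as the number of levels grows.

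**Keywords** Additive Functional Model; Bivariate Density Representation; Hardy Operator; Level Set; Lower Bound.

## 1 Introduction

A contour plot of a bivariate density $f$ shows level sets $C_{\alpha_1},\dots,C_{\alpha_J}$ with given probability contents. Part of its information lies in the position of these sets relative to one another. For an example, take the level sets of the standard Gaussian density, which are concentric discs, and move and resize them slightly according to a uniform random angle $U$. In a first population, all discs move along the direction $U$. In a second one, the disc with content $\alpha$ moves along the direction $U+\alpha$. Each single level set has the same law in both populations, so a sum of functions of single level sets has the same mean in both. Yet the two mean densities differ, and two level sets identify the density exactly (see Section 3.2).

This matters for the method of Delicado and Vieu [4], who measure the relevance of a family of levels by the fit of the additive model
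$$g=\sum_{j=1}^J R_j(C_{\alpha_j})+\text{error},$$
where $g$ is $f$ or a transform such as $\log f$. Their theory compares the selected levels with the best additive model. We ask how good that best model is. Its error, denoted by $Err_{\rm add}(g)$, cannot be reduced by more data, better smoothers, more levels or a better search among them. For square integrable random densities without plateaus we prove that
$$\sup\frac{Err_{\rm add}(f)}{E\|f\|^2}=\frac12\qquad\text{and}\qquad \sup\frac{Err_{\rm add}(f)}{E\|f-Ef\|^2}=1, \tag{1.1}$$
the suprema being over non-degenerate laws of $f$. Each example giving a lower bound is a single law that works for all $J$ at once.

Level sets with prescribed content are a standard graphical tool [9], and their choice is discussed in [3], [4] and [6]. The estimation of additive models is studied in [14] and, for functional variables, in [7] and [10]. We know of no earlier lower bound on the approximation error of the model of [4]. Functions with no useful additive approximation are familiar when the response can be chosen freely (see [8]). That freedom is absent here, because the covariates are the level sets of the response, and the constant $1/2$ reflects this constraint. The upper bound $1/2$ is elementary. It is a discrete form of known $L^2$ facts about the Hardy operator ([2], [13]; see [1] and [11] for related sharp inequalities). The contribution of this paper is the lower bounds.

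Our route is to build a random function that is strongly correlated with the density and exactly orthogonal to every function of a single level set. Testing additive approximations against signed measures with vanishing marginals is an old idea, going back to the closed paths of Diliberto and Straus [5]. The work here consists in obtaining this cancellation for a continuum of nested sets, all of which are level sets of smooth densities.

Sections 2 and 3 present the two identities in (1.1) and the log-concave example. Section 4 considers interactions. The formal statements are in Sections A, B and C of the Appendix, and the proofs are in Section D.

## 2 The worst-case error of the additive model

### 2.1 Some notation

Let $\lambda$ be Lebesgue measure on $\mathbb R^2$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^2$ norm and inner product. We denote by $\mathcal D$ the class of densities $f\in L^2(\mathbb R^2)$ such that, for every $s>0$, the set $\{f>s\}$ is bounded and $\lambda\{f=s\}=0$. For $f\in\mathcal D$ and $0<\alpha<1$ there is a set
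$$C_\alpha=\{f>\psi_\alpha\}\quad\text{with}\quad\int_{C_\alpha}f=\alpha,$$
unique up to null sets. Sets of finite area are equipped with the semi-metric $\lambda(C\Delta C')$. An *operator* is a Borel map from these sets into $L^2(\mathbb R^2)$.

Let $\mathbb H$ be the space of random elements $Y$ of $L^2(\mathbb R^2)$ with $\|Y\|_{\mathbb H}^2=E\|Y\|^2<\infty$. Consider a random density $f\in\mathcal D$ and a response $g=\phi\circ f$. We assume that $g-g_0\in\mathbb H$ for some non-random function $g_0$, which allows for $\phi=\log$. An *additive predictor* has the form
$$F=g_0+\sum_{j=1}^JR_j(C_{\alpha_j}),\qquad R_j(C_{\alpha_j})\in\mathbb H. \tag{2.1}$$
We put
$$Err_{\rm add}(g)=\inf_F E\|g-F\|^2, \tag{2.2}$$
where $J$, the contents $\alpha_j$ and the operators $R_j$ are free and may depend on the law of $f$. This quantity does not depend on $g_0$. It is unchanged if limits in $\mathbb H$ of additive predictors, such as integrals over $\alpha$, are allowed.

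### 2.2 The constant one half

Take $\alpha_j=j/(J+1)$ and
$$F_J=\frac1{2(J+1)}\sum_{j=1}^J\frac{\mathbf 1_{C_{\alpha_j}}}{\lambda(C_{\alpha_j})}. \tag{2.3}$$
This predictor uses no learning sample. As $J\to\infty$, its squared error is at most $\frac12\|f\|^2+o(1)$ for every $f\in\mathcal D$. Theorem 1 (see Section A) shows that, in the worst case, even complete knowledge of the law of $f$ gives no improvement.

The lower bound uses peaks of random height and random area, split among many small discs. A level set shows which discs are already filled, but says little about the order in which they were filled. Approximate independence is not sufficient for a proof, because the components in (2.1) may be very large and cancel each other, as in a difference quotient with respect to $\alpha$. Lemma 7 supplies the exact identity that is needed.

## 3 Explaining the differences between densities

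### 3.1 The explained variance

For depicting a sample, the differences between its densities are of main interest. With ${\rm Var}(g)=E\|g-Eg\|^2$, the best population value of the test-sample $R^2$ used in [4] is
$$R^2_{\rm add}(g)=1-\frac{Err_{\rm add}(g)}{{\rm Var}(g)}. \tag{3.1}$$
For $g=f$ this number is always positive. However, Theorem 2 (see Section B) shows that it can be arbitrarily small, and that the same holds for every strictly monotone $C^2$ link $\phi$. In the example, a rare random pattern is placed on a nearly flat part of the density. Small fluctuations over a large, higher region conceal whether the pattern is present from the level sets that show its shape.

### 3.2 A nearly Gaussian example

Many modes are not needed for the error to be positive. Let $V_0(\alpha)=-2\pi\log(1-\alpha)$ be the area of the standard Gaussian level set. Let $U$ be uniform on $[0,2\pi)$, let $s$ be an independent fair coin with values in $\{0,1\}$, and let $b\in C_c^\infty(0,1)$. For small $\eta>0$, consider the discs with
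$$\text{centre }\ \eta b(\alpha)\big(\cos(U+s\alpha),\sin(U+s\alpha)\big),\qquad \text{area }\ V_0(\alpha)+\eta b(\alpha)\cos(U+s\alpha). \tag{3.2}$$
They are the level sets of a smooth log-concave density. Theorem 3 shows that, for a suitable $b$, two of them determine this density while $Err_{\rm add}(g)>0$.

These bounds also apply to predictors fitted on a learning sample of any size, including the kernel procedure of [4] (see Corollary 4).

## 4 What about interactions between level sets?

The obstruction disappears when a component may depend on two consecutive level sets. With $\alpha_j=j/(J+1)$ and $C_{\alpha_0}=\emptyset$, consider the ordinary histogram on the bands of the contour plot,
$$P_J=\frac1{J+1}\sum_{j=1}^J\frac{\mathbf 1_{C_{\alpha_j}\setminus C_{\alpha_{j-1}}}}{\lambda(C_{\alpha_j}\setminus C_{\alpha_{j-1}})}. \tag{4.1}$$
Its squared error is at most $\|f\|_\infty/(J+1)$ (see Proposition 5). In each of our examples the densities are uniformly bounded. For $g=f$, their error floor is therefore due entirely to additivity.

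## 5 Conclusions

Additive predictors can always recover half of the squared norm of a density in $\mathcal D$, and no larger fraction can be guaranteed. No positive fraction of the variance can be guaranteed. A poor additive fit thus need not mean that the level sets are uninformative, and comparison with (4.1) offers a simple check. We do not determine the worst-case constants within the log-concave class. There, Theorem 3 shows only that the worst-case error is positive.

## A Theory for Section 2

### Main result

**Theorem 1**

*i) For every $f\in\mathcal D$ and $J\ge1$, the predictor (2.3) satisfies*
$$\|f-F_J\|^2\le\frac12\|f\|^2+\frac12\int_{C_{1/(J+1)}}f^2. \tag{A.1}$$
*Consequently, $Err_{\rm add}(f)\le\frac12E\|f\|^2$ for every random $f\in\mathcal D$ with $E\|f\|^2<\infty$.*

*ii) For every $\varepsilon>0$ there is a random $f\in\mathcal D$, with positive, uniformly bounded $C^\infty$ realisations, such that*
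$$Err_{\rm add}(f)\ge\Big(\frac12-\varepsilon\Big)E\|f\|^2. \tag{A.2}$$

### Comments on the assumptions

The absence of plateaus ensures that each content $\alpha$ is attained. No continuity is required of the operators. In part ii), and in Theorem 2 below, we claim no bound on the derivatives or on the number of modes that is uniform in $\varepsilon$. The small ball and identifiability conditions of [4] are not imposed: they concern the estimation of a best additive model, whereas (2.2) is its population error.

## B Theory for Section 3

In this section $\phi$ is a strictly monotone $C^2$ function on $(0,\infty)$.

**Theorem 2**

*i) For every $\varepsilon>0$ there is a random $f\in\mathcal D$, with positive, uniformly bounded $C^\infty$ realisations that coincide outside a fixed compact set, such that $g=\phi\circ f$ satisfies*
$$0<{\rm Var}(g)<\infty\qquad\text{and}\qquad R^2_{\rm add}(g)\le\varepsilon.$$

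*ii) If $f\in\mathcal D$ is random, $E\|f\|^2<\infty$ and ${\rm Var}(f)>0$, then $R^2_{\rm add}(f)>0$.*

**Theorem 3** *There is $b\in C_c^\infty(0,1)$ such that, for all small enough $\eta>0$, the discs (3.2) are the level sets $C_\alpha$ of a $C^\infty$ log-concave density $f$, two fixed level sets determine $f$, and*
$$Err_{\rm add}(\phi\circ f)>0.$$
*As $\eta\to0$, $f$ tends to the standard Gaussian density in every $C^k$ norm, uniformly in $(U,s)$.*

**Corollary 4** *Let $\hat F$ have the form (2.1), with $J$, the contents and bounded operators chosen measurably from a learning sample independent of $f$. Then $E\|g-\hat F\|^2\ge Err_{\rm add}(g)$. In particular, the lower bounds of Theorems 1, 2 and 3 hold for the kernel and nearest neighbour additive predictors of [4], at every sample size.*

## C Theory for Section 4

**Proposition 5** *For every bounded $f\in\mathcal D$, one has $\|f-P_J\|^2\le\|f\|_\infty/(J+1)$.*

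## D Proofs

### Two lemmas

Call $Y\in\mathbb H$ *invisible* if $E\langle Y,R(C_\alpha)\rangle=0$ for every $\alpha\in(0,1)$ and every bounded operator $R$.

**Lemma 6** *If $Y\ne0$ is invisible, then*
$$Err_{\rm add}(g)\ge\frac{(E\langle g-g_0,Y\rangle)^2}{\|Y\|_{\mathbb H}^2}.$$

*Proof.* By truncation, $Y$ is orthogonal to every $R(C_\alpha)\in\mathbb H$. Hence $E\langle g-F,Y\rangle=E\langle g-g_0,Y\rangle$ for every additive predictor $F$. Apply the Cauchy–Schwarz inequality. ∎

The next lemma reduces the construction of invisible functions to a problem in one variable. For a compact interval $I\subset(0,1)$, let $\mathcal W_I$ be the space of smooth functions on $\mathbb R$ supported in $I$. Put $\|W\|_*=\max_{0\le j\le3}\sup|W^{(j)}|$.

**Lemma 7** *Given $I$, $L\ge0$ and $\varepsilon>0$, there are a random $C^\infty$ function $\tau:\mathbb R^2\to[-L,\infty)$ and a linear map $W\mapsto Y_W$ from $\mathcal W_I$ into $\mathbb H$ with the following properties.*

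*a) The set $Z=\{0\le\tau\le1\}$ is non-random, $\tau$ is non-random outside $Z$, and $\tau(x)=\pi|x|^2$ for large $|x|$.*

*b) The image $\nu$ of $\lambda$ under $\tau$ is non-random and has no atoms. It is Lebesgue measure on $[0,1]$, and it has a constant density $\kappa\in[1/2,1]$ on $[-L,0]$.*

*c) $Y_W$ vanishes outside $Z$, and $\|Y_W-W'\circ\tau\|_{\mathbb H}\le\varepsilon\|W\|_*$.*

*d) For every bounded operator $R$ there is a bounded Borel function $\Lambda_R$ such that*
$$E\langle Y_W,R(\{\tau<t\})\rangle=W(t)\Lambda_R(t)\qquad\text{for all }t\in\mathbb R,\ W\in\mathcal W_I.$$

*Proof.* Take $\delta\in(0,1/4)$, and then $0<\gamma\le\delta/50$ with $I\subset[6\gamma,1-6\gamma]$. Put $\eta=\gamma\delta/50$ and $\Gamma=[2\gamma,1-2\gamma]$, and let $0<\beta\le\gamma$. Fix a smooth function $S$ with $0\le S'\le2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

*Step 1: a random path from 0 to 1.* Let $\chi$ be smooth, equal to $1$ on $I$ and supported in $[5\gamma,1-5\gamma]$. For $k\ge1$ put $e_k(t)=\chi(t)\sin(k\pi t)$, and choose $c_0$ such that $|e_k'|,|e_k''|\le c_0k^2$ for all $k$. Define
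$$\Delta_k(r,t)=e_k(t)-e_k(t-\beta r),\qquad d_k=\frac{2c_0\beta k^2}{\gamma},\qquad K_k^\pm(r,t)=t-\gamma r\pm\frac{\Delta_k(r,t)}{d_k}.$$
Then $\partial_rK_k^\pm\le-\gamma/2$ everywhere. For $r\in[0,1]$ we also have
$$\frac{|\Delta_k|}{d_k}\le\frac\gamma2,\qquad|\partial_tK_k^\pm-1|\le\frac12,\qquad\Delta_k(r,t)=0\ \text{ if }t\notin[5\gamma,1-4\gamma]. \tag{D.1}$$

Draw $c$ uniformly from $\Gamma$ and, independently, draw a type. The type is $0$ with probability $1-\eta$, and it is each of $(k,+)$ and $(k,-)$ with probability $\eta p_k/2$, where $p_k=6/(\pi k)^2$. For type $0$, put $\sigma(t)=(t-c)/\beta$. For type $(k,\pm)$, let $\sigma(t)$ be the unique solution $r$ of $K_k^\pm(r,t)=c$. Set $u=S\circ\sigma$ on $[0,1]$.

The path $u$ is smooth. For type $0$ one has $0\le u'\le2/\beta$. For the other types, implicit differentiation and (D.1) give $0\le u'\le6/\gamma$. Moreover, $u=0$ on $[0,\gamma]$ and $u=1$ on $[1-\gamma,1]$. This is clear for type $0$. For the other types it follows from $K_k^\pm(0,t)=t<c$ on the first interval and $K_k^\pm(1,t)=t-\gamma\ge c$ on the second. Integrating over $c$ in type $0$, we get
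$$Eu'(t)\le\frac1{1-4\gamma}+\frac{6\eta}{\gamma}\le1+\frac\delta4. \tag{D.2}$$

*Step 2: a signed weight that cancels all intermediate states.* For $W\in\mathcal W_I$, let $b_k=2\int_0^1W(t)\sin(k\pi t)\,dt$. Then $W=\sum_kb_ke_k$ on $\mathbb R$, and Parseval's identity for $W'''$ gives $\sum_kk^6b_k^2\le\|W\|_*^2$. Define
$$m_W=\frac{|\Gamma|\,W'(c)}{1-\eta}\ \text{ for type }0,\qquad m_W=\pm\frac{|\Gamma|\,b_kd_k}{\eta p_k}\ \text{ for type }(k,\pm).$$
Then
$$E\big[m_W^2\mathbf 1_{\{\text{type}\ne0\}}\big]\le\sum_k\frac{b_k^2d_k^2}{\eta p_k}\le\frac{7c_0^2\beta^2}{\gamma^2\eta}\|W\|_*^2, \tag{D.3}$$
and $Em_W=0$.

Fix $r,t\in[0,1]$ and consider $E[m_W\mathbf 1_{\{\sigma(t)\ge r\}}]$. Type $0$ contributes $W(t-\beta r)$. For type $(k,\pm)$ the event is $\{c\le K_k^\pm(r,t)\}$. By (D.1), the two numbers $K_k^\pm(r,t)$ are either equal or both in $\Gamma$. The types $(k,+)$ and $(k,-)$ therefore contribute together
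$$\frac{b_kd_k}{2}\big(K_k^+(r,t)-K_k^-(r,t)\big)=b_k\Delta_k(r,t).$$
Summing over the types gives
$$E\big[m_W\mathbf 1_{\{\sigma(t)\ge r\}}\big]=W(t-\beta r)+\big(W(t)-W(t-\beta r)\big)=W(t).$$
This does not depend on $r\in[0,1]$. Hence the law of $\sigma(t)$ weighted by $m_W$ vanishes on Borel subsets of $[0,1)$, gives mass $W(t)$ to $[1,\infty)$, and gives mass $-W(t)$ to $(-\infty,0)$. For every bounded Borel $\Psi$, it follows that
$$E[m_W\Psi(u(t))]=W(t)\big(\Psi(1)-\Psi(0)\big). \tag{D.4}$$

*Step 3: construction of $\tau$.* Take $n\ge12/(\beta\delta)$ independent copies of the type and of $c$, with paths $u_i$ and weights $m_{W,i}$. Consider the events
$$G=\Big\{\sum_ju_j'\le(1+\delta)n\text{ on }[0,1]\Big\},\qquad G_i=\Big\{\sum_{j\ne i}u_j'\le\big(1+\tfrac\delta2\big)n\text{ on }[0,1]\Big\}.$$
Since $u_i'\le6/\beta$, we have $G_i\subset G$. Also, $G_i$ is independent of the $i$th copy. Averages of bounded i.i.d. random elements of a separable Banach space converge almost surely to their mean [12, Chapter 7]. Applying this in $C[0,1]$ and using (D.2), we obtain $P(G_1)\to1$ as $n\to\infty$.

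Outside $G$, replace all the paths by one fixed smooth path with derivative in $[0,1+\delta]$, equal to $0$ on $[0,\gamma]$ and to $1$ on $[1-\gamma,1]$. The events $G_i$ keep their original meaning. Put
$$v_i(t)=\frac{\delta t+(1-2\delta)u_i(t)}n\quad(1\le i\le n),\qquad v_0(t)=t-\sum_{i=1}^nv_i(t).$$
All these functions have positive derivatives, since
$$v_0'\ge1-\delta-(1-2\delta)(1+\delta)=2\delta^2.$$
They are non-random and affine on $[0,\gamma]$ and on $[1-\gamma,1]$. Extend $v_0$ smoothly to $[-L,0]$ by $v_0(t)=(1-\delta)t$.

Fix disjoint closed discs $D_0,\dots,D_n$ with centres $x_i$. The area of $D_0$ is $(1-\delta)L+\delta$, and the others have area $(1-\delta)/n$. Define $\tau$ on them by
$$v_0(\tau(x))=\pi|x-x_0|^2-(1-\delta)L\ \text{ on }D_0,\qquad v_i(\tau(x))=\pi|x-x_i|^2\ \text{ on }D_i.$$
This function is smooth. It equals $1$ on the boundary circles, and near each circle it is a non-random increasing affine function of $|x-x_i|^2$.

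By a partition of unity, extend $\tau$ smoothly and non-randomly so that it exceeds $1$ outside the discs and equals $\pi|x|^2$ for large $|x|$. Its critical points outside the discs form a compact set. Add a small generic linear function, multiplied by a cutoff that equals $1$ near this set and has compact support outside the discs. By Sard's theorem the critical points there become non-degenerate, so all level curves are null. Properties a) and b) now follow from $\sum_{i=0}^nv_i(t)=t$, with $\kappa=1-\delta$.

*Step 4: construction of $Y_W$.* Put
$$Y_W=\sum_{i=1}^n\mathbf 1_{G_i}\,m_{W,i}\,\mathbf 1_{D_i}.$$
To prove c), suppose that $\|W\|_*=1$. The set $Z\cap D_0$ has area $\delta$. On $G_i$, if the $i$th copy has type $0$ and parameter $c$, then $c\le\tau\le c+\beta$ on $D_i$ except on a set of area at most $\delta/n$. The difference $|Y_W-W'\circ\tau|$ is at most $2$ on that exceptional set, and at most $4\gamma+\beta\le\delta$ on the rest of $D_i$. Adding the contributions of the other types, bounded through (D.3), and of the events $G_i^c$, we obtain
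$$\|Y_W-W'\circ\tau\|^2_{\mathbb H}\le\delta+4\delta+\delta^2+2\eta+\frac{14c_0^2\beta^2}{\gamma^2\eta}+P(G_1^c).$$
This is at most $\varepsilon^2$ if we choose $\delta$ small, then $\beta$ small, and then $n$ large.

To prove d), first let $t\in[0,1]$. On $G_i$, the set $\{\tau<t\}$ is a union of discs centred at the $x_j$, whose areas are fixed affine functions of $t,u_1(t),\dots,u_n(t)$. Let $O_i(t,z)$ be this union with $u_i(t)$ replaced by $z$, a disc of negative area being read as empty. Conditioning on all copies except the $i$th and applying (D.4) gives d), with
$$\Lambda_R(t)=\sum_{i=1}^nE\Big[\mathbf 1_{G_i}\big\langle\mathbf 1_{D_i},\,R(O_i(t,1))-R(O_i(t,0))\big\rangle\Big].$$
For $t\notin[0,1]$, the set $\{\tau<t\}$ is non-random and $EY_W=0$, so we take $\Lambda_R(t)=0$. ∎

We shall use Lemma 7 as follows. Let $\theta$ be a random parameter independent of the above construction. Suppose that $f=a_\theta\circ\tau$ is a density, where $a_\theta$ is smooth, positive and strictly decreasing to zero. Then $f\in\mathcal D$. Since $\nu$ is non-random, $C_\alpha=\{\tau<t_\theta(\alpha)\}$, where $t_\theta(\alpha)$ depends only on $\theta$ and $\alpha$. Let $W_\theta\in\mathcal W_I$ be measurable in $\theta$, with $\sup_\theta\|W_\theta\|_*<\infty$. By d), the function $Y=Y_{W_\theta}$ is invisible as soon as
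$$E\big[W_\theta(t_\theta(\alpha))\,\Lambda(t_\theta(\alpha))\big]=0\quad\text{for all }\alpha\text{ and all bounded Borel }\Lambda. \tag{D.5}$$

### Proof of Theorem 1

*Part i).* Put $n=J+1$, $V_j=\lambda(C_{\alpha_j})$ and $Q=2F_J$. Since the level sets are nested,
$$\langle f,Q\rangle=\frac1{n^2}\sum_{j=1}^J\frac j{V_j},\qquad\|Q\|^2=\frac1{n^2}\sum_{j=1}^J\frac{2j-1}{V_j}\le2\langle f,Q\rangle.$$
Thus $\|f-F_J\|^2\le\|f\|^2-\frac12\langle f,Q\rangle$. Outside $C_{\alpha_j}$ we have $f\le\psi_{\alpha_j}\le\alpha_j/V_j$. With $C_{\alpha_{J+1}}=\mathbb R^2$, this gives
$$\int_{\mathbb R^2\setminus C_{\alpha_1}}f^2=\sum_{j=1}^J\int_{C_{\alpha_{j+1}}\setminus C_{\alpha_j}}f^2\le\sum_{j=1}^J\frac{\alpha_j}{nV_j}=\langle f,Q\rangle,$$
and (A.1) follows. The components of $F_J$ belong to $\mathbb H$ because $1/V_j\le\|f\|^2/\alpha_j^2$. Letting $J\to\infty$ and using dominated convergence completes part i).

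*Part ii), Step 1: a profile and two test functions.* For $a\in L^2(0,\infty)$, put $H^*a(u)=\int_u^\infty a(z)\,dz/z$. Hardy's inequality states that $\|H^*a\|\le2\|a\|$. For $w\in C_c^\infty(0,\infty)$, put
$$\ell_a(w)=\int_0^\infty a(u)w(u)\frac{du}u=\langle w',H^*a\rangle.$$
The functions $a_*=\mathbf 1_{(0,1)}$ and $y_*(u)=(1+\frac12\log u)\mathbf 1_{(0,1)}(u)$ satisfy
$$\langle y_*,H^*a_*\rangle=0,\qquad\langle y_*,a_*\rangle=\|y_*\|^2=\tfrac12.$$

Approximate $a_*$ in $L^2$ by a positive, integrable, smooth function $a$ on $[0,\infty)$ with $a'<0$. Approximate $y_*$ by $w'$ with $w\in C_c^\infty(0,\infty)$. This is possible because a function of $L^2(0,\infty)$ orthogonal to all such derivatives is constant, and hence zero. Let $w_2$ be the multiple of a fixed non-negative bump in $(0,1)$ for which $\ell_a(w_2)=1$, and put $w_1=w-\ell_a(w)w_2$. As the approximations improve, $\ell_a(w)\to0$ and $\|w_2'\|$ stays bounded. We can therefore arrange that
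$$\ell_a(w_1)=0,\qquad\ell_a(w_2)=1,\qquad\frac{\langle a,w_1'\rangle^2}{\|a\|^2\|w_1'\|^2}>\frac12-\varepsilon. \tag{D.6}$$

*Step 2: random height and area.* Let $A(u)=\int_0^ua$. For $i=1,2$, let $\mu_i$ be the image of the signed measure $a(u)w_i(u)\,du/u$ under
$$u\mapsto\big(\log(A(u)/u),\ \log u\big).$$
The total masses of $\mu_1$ and $\mu_2$ are $0$ and $1$. Choose $r$ such that both measures are supported in $[-r,r]^2$ and both $w_i$ in $[e^{-r},e^r]$.

Let $B_0\subset B$ be concentric closed squares, parallel to the axes, with sides $T>2r$ and $T+2r$. For $\theta=(p,q)$ write $h=e^p$ and $v=e^q$. Place the squares so that
$$h\le1,\qquad ve^r<1,\qquad v\int_0^\infty a\le\tfrac12\qquad\text{on }B.$$
Define
$$\xi_1=\mu_2*\mathbf 1_{B_0},\qquad\xi_2=\mu_1*\mathbf 1_{B_0}.$$
These functions vanish outside $B$ and are bounded independently of $T$. On the concentric square of side $T-2r$, one has $\xi_1=1$ and $\xi_2=0$. Since convolution is commutative,
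$$\mu_1*\xi_1=\mu_2*\xi_2\quad\text{everywhere}. \tag{D.7}$$

Let $\theta$ have density $c_T/(h^2v)$ on $B$ with respect to $dp\,dq$, where $c_T$ is the normalising constant. Put
$$W_\theta(t)=hv\big[\xi_1(\theta)w_1(t/v)-\xi_2(\theta)w_2(t/v)\big].$$
For fixed $T$, these functions lie in one space $\mathcal W_I$, and $\sup_\theta\|W_\theta\|_*<\infty$. The substitution $t=vu$ gives, as $T\to\infty$,
$$\begin{aligned}E\int_0^1h\,a(t/v)W_\theta'(t)\,dt&=c_T\big(T^2\langle a,w_1'\rangle+O(T)\big),\\ E\int_0^1W_\theta'(t)^2\,dt&=c_T\big(T^2\|w_1'\|^2+O(T)\big),\\ E\int_0^1h^2a(t/v)^2\,dt&\le c_T(T+2r)^2\|a\|^2.\end{aligned} \tag{D.8}$$
By (D.6), we can fix $T$ so that the square of the first expectation, divided by the product of the other two, exceeds $\frac12-\varepsilon$.

*Step 3: the densities.* Apply Lemma 7 with $L=0$ and an accuracy $\varepsilon'<1/(2a(0))$. Choose $t_0>1$ with $\nu([1,t_0])\le\varepsilon'$. Choose $0<b\le\varepsilon'$ with $b<h\,a(t_0/v)$ for all $\theta\in B$. Let $\zeta$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[t_0,\infty)$. Put
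$$a_\theta(t)=\zeta(t)\,h\,a(t/v)+(1-\zeta(t))\,b\,e^{-k_\theta t}.$$
The $\nu$-integral of the first term is less than $1$. That of the second decreases continuously from $\infty$ to $0$ as $k_\theta$ runs over $(0,\infty)$. Hence exactly one value of $k_\theta$ makes $f=a_\theta\circ\tau$ a density. The choice of $b$ ensures that $a_\theta'<0$. Thus $f\in\mathcal D$ is smooth, $0<f\le a(0)$, and
$$\int_{\mathbb R^2\setminus Z}f^2\le(a(0)^2+1)\varepsilon'.$$
Let $Y=Y_{W_\theta}$. By b) and c) of Lemma 7, as $\varepsilon'\to0$ the quantities $E\langle f,Y\rangle$, $\|Y\|_{\mathbb H}^2$ and $E\|f\|^2$ tend to the three expectations in (D.8). For small $\varepsilon'$ we therefore have
$$\frac{(E\langle f,Y\rangle)^2}{\|Y\|_{\mathbb H}^2}\ge\Big(\frac12-\varepsilon\Big)E\|f\|^2. \tag{D.9}$$

*Step 4: invisibility.* Fix $\alpha$. Only parameters with $t=t_\theta(\alpha)\in(0,1)$ contribute to (D.5). For these, $\alpha=hvA(u)$ with $u=t/v$, that is,
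$$\theta=\big(\log(\alpha/t),\log t\big)-\big(\log(A(u)/u),\log u\big).$$
This formula defines an injective map $(t,u)\mapsto\theta$ on $(0,\infty)^2$, with Jacobian $a(u)/(tA(u))$. Conversely, if $\xi_i(\theta)w_i(u)\ne0$, then $\theta\in B$ and $t=vu<1$, so that $t=t_\theta(\alpha)$. Using $1/h=tA(u)/(\alpha u)$, we find that the expectation in (D.5) equals
$$\frac{c_T}\alpha\int_0^1\Lambda(t)\int_0^\infty\big[\xi_1(\theta)w_1(u)-\xi_2(\theta)w_2(u)\big]a(u)\frac{du}u\,dt.$$
The inner integral is the value of $\mu_1*\xi_1-\mu_2*\xi_2$ at $(\log(\alpha/t),\log t)$, which is zero by (D.7). Hence $Y$ is invisible, and (A.2) follows from Lemma 6 and (D.9). ∎

### Proof of Theorem 2

*Part i).* It suffices to construct a random function $f$ with non-random total mass $m$, the set $C_\alpha$ carrying mass $\alpha m$. Indeed, $x\mapsto f(\sqrt m\,x)$ is then a density, and this dilation leaves (3.1) unchanged.

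*Step 1: two profiles.* Let $a_1(t)=2-t$ on $[0,1]$. Choose $b\in(1,2)$ with $\phi(b)=\int_0^1\phi(a_1(t))\,dt$. The function $y=\phi\circ a_1-\phi(b)$ is non-zero and has integral zero. Given $\delta\in(0,1/10)$, we can therefore choose $w,\chi\in C_c^\infty(0,1)$ with
$$\int_0^1\!\!\int_0^1\big(\chi(z)w'(t)-y(t)\big)^2\,dt\,dz\le\delta^2\|y\|^2. \tag{D.10}$$

Let $p\in(0,1/2)$. Choose a smooth function $a_0$ on $[0,1]$, with $a_0'<0$ and equal to $a_1$ near both endpoints, such that
$$|a_0'|\le1\text{ on the support of }w,\qquad\|\phi\circ a_0-\phi(b)\|_{L^2(0,1)}\le p. \tag{D.11}$$
It is enough to keep $a_0$ almost constant and close to $b$ outside two short end intervals. Put $A_i(t)=\int_0^ta_i$, and note that $|A_0-A_1|\le1$.

Let $\theta=(i,M)$. With probability $p$, take $i=1$ and $M$ uniform on $[0,1]$. Otherwise take $i=0$ and $M$ uniform on $[-1,2]$. Define
$$W_{1,M}(t)=\chi(M)w(t),\qquad W_{0,M}(t)=-\frac{3p}{1-p}\,\chi\big(M+A_0(t)-A_1(t)\big)\,w(t)\,\frac{a_1(t)}{a_0(t)}.$$
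By (D.11), $\sup|W_{0,M}'|\le c_1p$, where $c_1$ depends only on $w$ and $\chi$.

*Step 2: the densities.* For a large $L$, apply Lemma 7 with an accuracy such that $Y=Y_{W_\theta}$ satisfies $\|Y-W_\theta'\circ\tau\|_{\mathbb H}\le p$. By a), $\nu$ is Lebesgue measure on some half-line $[t_1,\infty)$ with $t_1>1$.

Choose a positive, integrable, smooth function $\bar a$ on $[-L,0]\cup[1,\infty)$, with negative derivative and equal to $2-t$ near $0$ and near $1$. We require that $\bar a\le3$, and that $\bar a\ge1/2$ and $\bar a'=-1/L$ on both intervals
$$[-2L/3,-L/3]\qquad\text{and}\qquad[t_1+L/3,\ t_1+2L/3].$$
Fix $\varrho\in C_c^\infty(1/3,2/3)$ with integral $1$, and set
$$a_\theta(t)=\begin{cases}\bar a(t)+\dfrac M{\kappa L}\,\varrho(-t/L),&-L\le t\le0,\\[2mm] a_i(t),&0\le t\le1,\\[1mm] \bar a(t)-\dfrac{M+A_i(1)}L\,\varrho\big((t-t_1)/L\big),&t\ge1.\end{cases}$$
The two perturbations are $O(1/L)$ and their derivatives are $O(1/L^2)$, with constants depending only on $\varrho$. For large $L$, the function $a_\theta$ is thus smooth, positive and strictly decreasing. Its $\nu$-integral $m$ does not depend on $\theta$. Put $f=a_\theta\circ\tau$. All realisations are bounded by $3$ and agree on $\{\tau>t_1+L\}$.

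*Step 3: invisibility.* Fix $\alpha$ and put $z=\alpha m-\int_{-L}^0\bar a\,d\nu$. For $t\in(0,1)$, one has $t_\theta(\alpha)=t$ exactly when $M=z-A_i(t)$. Change variables from $M$ to $t$, with $|dM|=a_i(t)\,dt$. The contribution of $i=1$ to (D.5) is
$$p\int_0^1\chi(z-A_1(t))\,w(t)\,a_1(t)\,\Lambda(t)\,dt.$$
Whenever $\chi(z-A_1(t))\neq0$, we have $z-A_0(t)\in[-1,2]$. The contribution of $i=0$ is therefore exactly the opposite, and $Y$ is invisible.

*Step 4: correlation.* Let $g_0=\phi(b)$ on $Z$ and $g_0=\phi(\bar a\circ\tau)$ elsewhere. This function is non-random. Put $X=\mathbf 1_{\{i=1\}}(y\circ\tau)\mathbf 1_Z$, so that $\|X\|_{\mathbb H}=\sqrt p\,\|y\|$.

Outside $Z$, the function $g-g_0$ is $O(1/L)$ on a set of area at most $L$ and is zero elsewhere. The constant depends only on $\varrho$ and on the Lipschitz constant of $\phi$ on $[1/4,4]$. For $L$ large enough, (D.10) and (D.11) thus give
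$$\|g-g_0-X\|_{\mathbb H}\le2p,\qquad\|Y-X\|_{\mathbb H}\le\delta\|X\|_{\mathbb H}+(c_1+1)p.$$
If $p$ was chosen small enough in terms of $\delta$, $c_1$ and $\|y\|$, both right-hand sides are at most $2\delta\|X\|_{\mathbb H}$. Lemma 6 then yields
$$Err_{\rm add}(g)\ge\frac{(1-4\delta-4\delta^2)^2}{(1+2\delta)^4}\,\|g-g_0\|_{\mathbb H}^2>0.$$
Since $Err_{\rm add}(g)\le{\rm Var}(g)\le\|g-g_0\|_{\mathbb H}^2$, taking $\delta$ small proves part i).

*Part ii).* Write $\bar f=Ef$, and suppose that $R^2_{\rm add}(f)=0$. Then $\bar f$ is a best additive predictor, so $f-\bar f$ is invisible. Testing it against the bounded operator
$$R(C)={\rm sign}\Big(\alpha-\int_C\bar f\Big)\frac{\mathbf 1_C}{1+\lambda(C)}$$
shows that, almost surely, $\int_{C_\alpha}(f-\bar f)=0$ for all rational $\alpha\in(0,1)$. Every non-null set $\{f>s\}$ with $s>0$ is, up to a null set, an increasing union of such sets $C_\alpha$. Hence, almost surely,
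$$\langle f-\bar f,f\rangle=\int_0^\infty\!\!\int_{\{f>s\}}(f-\bar f)\,dx\,ds=0.$$
Taking expectations gives ${\rm Var}(f)=0$, a contradiction. ∎

### Proof of Theorem 3

Let $b\not\equiv0$. Put $\xi(\alpha)=b(\alpha)\cos(U+s\alpha)$ and $V=V_0+\eta\xi$. For small $\eta$, uniformly in $(U,s)$, we have $V'>0$ and $V''>0$, and the derivative of the radius in (3.2) exceeds the speed of the centre. The discs are then strictly nested, and their boundary circles foliate the punctured plane smoothly.

Define $f=1/V'(\alpha)$ on the circle with index $\alpha$, and $f(0)=1/(2\pi)$. These heights decrease strictly with $\alpha$, and the disc with index $\alpha$ has mass $\int_0^\alpha V'/V'=\alpha$. It is therefore $C_\alpha$.

Choose $0<\alpha_-<\alpha_+<1$ such that the support of $b$ lies in $(\alpha_-,\alpha_+)$. The annulus $Q=C_{\alpha_+}\setminus C_{\alpha_-}$ is non-random, and outside it $f$ equals the standard Gaussian density $f_0$. By the implicit function theorem, $f\to f_0$ in every $C^k$ norm as $\eta\to0$, uniformly in $(U,s)$. In particular, the Hessian of $\log f$ is negative definite for small $\eta$. We take $g_0=\phi\circ f_0$.

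If $\alpha_1\ne\alpha_2$ and $b(\alpha_1)b(\alpha_2)\ne0$, the two centres give $U+s\alpha_1$ and $U+s\alpha_2$ modulo $2\pi$. They thus determine $s$, $U$ and $f$. On the other hand, each single $C_\alpha$ is independent of $s$. Hence $Y=(2s-1)k$ is invisible for every non-random $k\in L^2$. By Lemma 6, it remains to find $k$ such that
$$D(k)=E\big[\langle g-g_0,k\rangle\mid s=1\big]-E\big[\langle g-g_0,k\rangle\mid s=0\big]\ne0.$$
We shall use
$$E[\xi\mid s]=E[\xi'\mid s]=0,\qquad E[\xi\xi'\mid s]=\tfrac12bb',\qquad E[\xi'^2\mid s]=\tfrac12(b'^2+sb^2).$$
The integrals in $\alpha$ below are over $(\alpha_-,\alpha_+)$.

Suppose first that $\phi''$ is not identically zero on $(0,1/(2\pi))$, which is the range of $1/V_0'$. Put $\Phi(z)=z\phi(1/z)$, so that $\Phi''(z)=z^{-3}\phi''(1/z)$. Choose $b$ supported in an interval where $\Phi''(V_0')$ does not vanish. Since $\int_Qg=\int\Phi(V')\,d\alpha$, Taylor's formula gives
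$$D(\mathbf 1_Q)=\frac{\eta^2}4\int\Phi''(V_0')\,b^2\,d\alpha+o(\eta^2),$$
which is non-zero for small $\eta$.

Otherwise, $\phi$ is affine on $(0,1/(2\pi))$, with some slope $c\ne0$. Since $\int_{C_\alpha}x_1\,dx=\eta\xi V$, we have
$$\int_Qx_1f\,dx=\eta\int\frac{(\xi V)'}{V'}\,d\alpha=\eta\int\Big(\xi+\frac{V_0\xi'}{V_0'}\Big)d\alpha+\eta^2\int\Big(\frac{\xi\xi'}{V_0'}-\frac{V_0\xi'^2}{V_0'^2}\Big)d\alpha+O(\eta^3).$$
It follows that
$$D(x_1\mathbf 1_Q)=-\frac{c\,\eta^2}2\int\frac{V_0\,b^2}{V_0'^2}\,d\alpha+O(\eta^3),$$
which is again non-zero for small $\eta$. ∎

### Proof of Corollary 4

Conditionally on the learning sample, $\hat F$ is an additive predictor and the law of $f$ is unchanged. This gives the inequality. In the procedures of [4], the first component is a weighted average of the observed responses, and each later one is a weighted average of finitely many residuals. The weights in each component depend on the new density through one level set only. After $g_0$ is subtracted from the first component, all components are bounded operators. ∎

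### Proof of Proposition 5

Put $\psi_{\alpha_0}=\|f\|_\infty$. On the band $B_j=C_{\alpha_j}\setminus C_{\alpha_{j-1}}$, the value of $P_J$ is the average of $f$, and both functions lie in $[\psi_{\alpha_j},\psi_{\alpha_{j-1}}]$. Therefore
$$\int_{B_j}(f-P_J)^2=\int_{B_j}f\,(f-P_J)\le\frac{\psi_{\alpha_{j-1}}-\psi_{\alpha_j}}{J+1}.$$
Outside $C_{\alpha_J}$, the squared error is at most $\psi_{\alpha_J}/(J+1)$. Summing these bounds gives the result. ∎

## References

1. Ben Said, A. and Sinnamon, G. (2025). Best bounds for the dual Hardy operator minus identity on decreasing functions. arXiv:2507.02290.
2. Brown, A., Halmos, P.R. and Shields, A.L. (1965). Cesàro operators. *Acta Sci. Math. (Szeged)*, **26**, 125-137.
3. Delicado, P. and Vieu, P. (2015). Optimal level sets for bivariate density representation. *J. Multivariate Anal.*, **140**, 1-18.
4. Delicado, P. and Vieu, P. (2017). Choosing the most relevant level sets for depicting a sample of densities. *Comput. Statist.*, **32**, 1083-1113.
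5. Diliberto, S.P. and Straus, E.G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, **1**, 195-210.
6. Duong, T. (2025). Interpretable contour level selection for heat maps for gridded data. arXiv:2505.16788.
7. Ferraty, F. and Vieu, P. (2009). Additive prediction and boosting for functional data. *Comput. Statist. Data Anal.*, **53**, 1400-1413.
8. Hegland, M. and Pestov, V. (2005). Additive models in high dimensions. *ANZIAM J.*, **46**(E), C1205-C1221.
9. Hyndman, R.J. (1996). Computing and graphing highest density regions. *Amer. Statist.*, **50**, 120-126.
10. Jeon, J.M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.
11. Kolyada, V. (2012). Optimal relations between $L^p$-norms for the Hardy operator and its dual. arXiv:1206.1731.
12. Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.
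13. Renaud, P.F. (1986). A reversed Hardy inequality. *Bull. Austral. Math. Soc.*, **34**, 225-232.
14. Stone, C.J. (1985). Additive regression and other nonparametric models. *Ann. Statist.*, **13**, 689-705.
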